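\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Sharp $p$-norm error bounds for the extended vertical LCP with symmetric diagonally dominant blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how far the $\infty$-norm error bound for the extended vertical LCP with strictly diagonally dominant blocks, given in [Comput. Optim. Appl., 42 (2009) 335--352] and [arXiv:2202.13036], extends to other norms when the blocks are symmetric with positive diagonals. For fixed bounds on the dominance margins and on the off-diagonal absolute row sums, the worst-case $p$-norm constant stays bounded in the dimension $n$ if and only if an explicit number $S(p)$ is less than one. If $S(p_*)=1$ with $p_*>1$, this constant has exact order $\log n$ for $p=p_*$ and $n^{1/p-1/p_*}$ for $1\le p<p_*$, and in every symmetric gauge norm it is equivalent to the norm of a Hardy matrix. The lower bounds come from $M$-matrices and hold for every source term. When all blocks obey the same two bounds, we also find the best constant for $S(p)<1$ and the exact coefficient of $\log n$. For instance, two blocks $I-\gamma P_j$ with $0<\gamma<1$ and symmetric stochastic $P_j$ admit a Euclidean error bound depending only on $\gamma$ exactly when $\gamma<4/5$, and the best constant is $4/(4-5\gamma)$.
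\end{abstract}

\section{Introduction}

Given matrices $A_j\in\mathbb{R}^{n\times n}$ and source terms $q_j\in\mathbb{R}^n$ $(j=0,1,\ldots,k;\ k\ge1)$, the extended vertical linear complementarity problem asks for $x\in\mathbb{R}^n$ with
\begin{equation}\label{evlcp}
r(x):=\min\{A_0x+q_0,A_1x+q_1,\ldots,A_kx+q_k\}=0,
\end{equation}
the minimum being componentwise. We call it the EVLCP$(\A,\mathbf q)$, where $\A=(A_0,\ldots,A_k)$ and $\mathbf q=(q_0,\ldots,q_k)$. The case $A_0=I$, $q_0=0$ is the vertical LCP of Cottle and Dantzig \cite{CD}, and if also $k=1$ it is the standard LCP. Discrete HJB equations and the Bellman equations of discounted Markov decision processes have the form \eqref{evlcp} as well.

An error bound estimates the distance from $x$ to the solution $x^*$ by the residual $r(x)$. For the LCP with a $P$-matrix, such bounds were given by Mathias and Pang \cite{MP} and by Chen and Xiang \cite{CX}. For an $H$-matrix $A_1$ with positive diagonal part $\Lambda_1$ and comparison matrix $\langle A_1\rangle$, the latter authors proved
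\begin{equation}\label{cx}
\|x-x^*\|_p\le\|\langle A_1\rangle^{-1}\max(\Lambda_1,I)\|_p\,\|r(x)\|_p,\qquad 1\le p\le\infty .
\end{equation}

Zhang, Chen and Xiu \cite{ZCX} treated the EVLCP under the row $\mathcal W$-property by rearranging rows. Wu and Wang \cite{WW} avoided the rearrangement. Let $\mathcal M(\A)$ be the set of all matrices $\sum_jD_jA_j$, where the $D_j$ are nonnegative diagonal matrices with sum $I$. They showed that $r(x)=M(x-x^*)$ for some $M\in\mathcal M(\A)$, so that in any norm
\begin{equation}\label{ww}
\|x-x^*\|\le\kappa(\A)\|r(x)\|,\qquad \kappa(\A):=\max_{M\in\mathcal M(\A)}\|M^{-1}\|.
\end{equation}
Both papers give two computable estimates (Theorems 3.2 and 3.3 of \cite{WW}). Write $A_j=\Lambda_j-C_j$, with positive diagonal part $\Lambda_j$. If $C=\max_j\Lambda_j^{-1}|C_j|$ has spectral radius $\rho(C)<1$, then
\begin{equation}\label{old1}
\kappa_p(\A)\le\|(I-C)^{-1}\max_j\Lambda_j^{-1}\|_p ,
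\end{equation}
where the subscript indicates the norm. If every block is strictly row diagonally dominant, then, with $e=(1,\ldots,1)^T$,
\begin{equation}\label{old2}
\kappa_\infty(\A)\le\frac1{\min_{i,j}(\langle A_j\rangle e)_i}.
\end{equation}
The perturbation bounds of Wu, Li and Wang \cite{WLW} use the same two hypotheses, and their estimate under diagonal dominance is again in the $\infty$-norm. Li and Wu \cite{LW} give counterparts for the extended horizontal LCP. Zamani and Hlad\'ik \cite{ZH} obtain a Euclidean bound under a dominance condition for absolute value equations, where the two blocks differ by a multiple of $I$.

Unlike \eqref{cx}--\eqref{old1}, the bound \eqref{old2} is tied to one norm. For a single matrix, symmetry removes this restriction: Varah's bound \cite{V} then holds for $p=1$ and $p=\infty$, and hence for all $p$. By \eqref{cx}, a symmetric diagonally dominant LCP also has a dimension-free error bound in every $p$-norm. The motivation of this paper is to decide whether the same is true of the EVLCP.

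Fix $\delta_j>0$ and $R_j\ge0$. Let $\mathcal A_n$ consist of all $\A$ whose blocks are symmetric of order $n$ and satisfy
\begin{equation}\label{class}
\sum_{l\ne i}|(A_j)_{il}|\le R_j,\qquad (A_j)_{ii}-\sum_{l\ne i}|(A_j)_{il}|\ge\delta_j\qquad\mbox{for all }i,j,
\end{equation}
and let $K(n)=\sup_{\A\in\mathcal A_n}\kappa(\A)$. For $1\le p<\infty$, with $0^0=1$, put
\begin{equation}\label{S}
\gamma_j=\frac{R_j}{\delta_j+R_j},\quad
\mu_j(p)=\frac{R_j}{\delta_j}\max_{0\le\xi\le\gamma_j}\xi^{p-1}(1-\xi),\quad
S(p)=\sum_{j=0}^k\frac{\mu_j(p)}{1+\mu_j(p)}.
\end{equation}
If $S(1)=\sum_j\gamma_j\ge1$, the equation $S(p)=1$ has a unique root $p_*\geq1$. We prove that, as $n\to\infty$,
\begin{equation}\label{main}
K_p(n)\asymp
\begin{cases}
1,& S(p)<1,\\
\log n,& S(p)=1,\ p>1,\\
\log n/\log\log n,& S(p)=1,\ p=1,\\
n^{1/p-1/p_*},& S(p)>1.
\end{cases}
\end{equation}
The lower bounds apply to every valid error bound constant for every $\mathbf q$, so no sharpening of \eqref{ww} can avoid them. When $p_*>1$, we determine $K(n)$ up to constant factors in all symmetric gauge norms. When $\delta_j$ and $R_j$ do not depend on $j$, we find the exact asymptotic constants in the first two cases of \eqref{main}.

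Several of our tools are classical. Testing with powers and truncations of the solution comes from elliptic equations \cite{St}, as does the idea of estimating its decreasing rearrangement \cite{Ta}. The passage from a weak-type estimate to a Hardy operator follows Calder\'on \cite{Ca}, and Riccati equations are a standard route to sharp Hardy-type inequalities \cite{Be}. Sums of the form $\sum\mu_j/(1+\mu_j)$ occur in the enumeration of words without equal adjacent letters \cite{FS}, and such words index our examples.

Section 2 examines what the old bounds give in the $p$-norm. Section 3 proves the new error bounds, and Section 4 proves that they are sharp. Section 5 contains numerical examples, and Section 6 concludes.

We use the following notation. Put $N=\{1,\ldots,n\}$, $p'=p/(p-1)$, $t_+=\max\{t,0\}$ and $\delta_{\min}=\min_j\delta_j$. The vector $|z|\dn$ lists the numbers $|z_i|$ in nonincreasing order. A symmetric gauge norm is a norm invariant under permutations and sign changes of the coordinates; it is monotone in $|z|$. We write $X\lesssim Y$ if $X\le cY$ (componentwise for vectors) with $c$ depending only on $k$, $p$ and the $\delta_j,R_j$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. The Laplacian of a graph with edge weights $c_{il}\ge0$ is defined by $(Lx)_i=\sum_lc_{il}(x_i-x_l)$. The row $\mathcal W$-property is equivalent to the nonsingularity of all $M\in\mathcal M(\A)$ \cite{WW}, and to the unique solvability of \eqref{evlcp} for all $\mathbf q$ \cite{GS}. Every $\A\in\mathcal A_n$ has it, because each such $M$ is strictly row diagonally dominant.

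\section{Old error bounds}

In this section, we discuss the known estimates from the viewpoint of their dependence on $n$.

By the equivalence of norms, \eqref{old2} gives $K_p(n)\le n^{1/p}/\delta_{\min}$. To see what else is available, consider the model case
\begin{equation}\label{model}
A_j=I-\gamma P_j,\qquad 0<\gamma<1,\qquad P_j\mbox{ symmetric and stochastic},
\end{equation}
which satisfies \eqref{class} with $\delta_j=1-\gamma$ and $R_j=\gamma$. Here $r(x)$ is the Bellman residual of a decision process with $k+1$ actions. The $L_p$ estimates of Munos \cite{Mu} for decision processes involve additional concentrability coefficients. If the $P_j$ have zero diagonals and disjoint supports, then $\rho(C)=(k+1)\gamma$, so \eqref{old1} requires $\gamma<1/(k+1)$. Interpolation gives a wider range. Since $\sum_jD_jP_j$ has $\infty$-norm $1$ and $1$-norm at most $k+1$, the Riesz--Thorin theorem yields
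\begin{equation}\label{rt}
\kappa_p(\A)\le\frac1{1-\gamma(k+1)^{1/p}}\qquad\mbox{if }\gamma(k+1)^{1/p}<1 .
\end{equation}

To show that some restriction is necessary, we use the quantity
\[
\kappa^0(\A)=\max_{z\ne0}\frac{\|z\|}{\|\min_jA_jz\|}.
\]

\begin{prop}\label{anyq}
Let $\A$ have the row $\mathcal W$-property. If, for some $\mathbf q$, the inequality $\|x-x^*\|\le c\|r(x)\|$ holds for all $x$, then $c\ge\kappa^0(\A)$. In particular, $\kappa^0(\A)\le\kappa(\A)$.
\end{prop}
\textbf{Proof.} Take $x=tz$, divide by $t$ and let $t\to+\infty$. \eop

Let $K^0(n)$ be the supremum of $\kappa^0(\A)$ over those $\A\in\mathcal A_n$ of the form $A_j=\delta_jI+L_j$ with Laplacians $L_j$. These blocks are symmetric $M$-matrices, and $K^0(n)\le K(n)$. We will prove the upper bounds for $K(n)$ and the lower bounds for $K^0(n)$.

\medskip
\textbf{Example 2.1} Take the complete $4$-ary tree of depth $T$, with unit edge weights. Give the edges between depths $t-1$ and $t$ the colour $t\bmod2$. Let $L_j$ be the Laplacian of the edges of colour $j$, and let $A_j=\delta I+L_j$ $(j=0,1)$. Then $R_j=4$, and each block is, up to a permutation, a direct sum of matrices of order at most $5$.

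Put $z_i=(1+\delta)^{-t}$ at depth $t$. At a vertex other than the root, the block containing the edge to its parent gives $(A_jz)_i=0$, and the other block gives a positive value. Hence $\min\{A_0z,A_1z\}$ vanishes except at the root, where it equals $\delta$. For $\delta=1/2$ we obtain
\[
\kappa_2^0(\A)\ge2(4/3)^T\ge n^{1/5},
\]
although $\kappa_\infty(\A)\le2$ and both blocks have their eigenvalues in $[1/2,11/2]$.

\section{New error bounds}

In this section, we derive upper bounds on $\mathcal A_n$. The maximum in \eqref{S} is attained at
\[
\xi_j(p)=\min\{\gamma_j,1-1/p\}.
\]
Therefore $\mu_j$ is continuous, and
\begin{equation}\label{mono}
\mu_j(s)\le\xi_j(s)^{s-p}\mu_j(p)\qquad(s>p).
\end{equation}
Unless all $R_j$ vanish, $S$ thus decreases strictly to zero, which justifies the definition of $p_*$. For fixed $p$, we write $\mu_j=\mu_j(p)$ and
\[
\eta_j=\min\Big\{\delta_j,\frac{\delta_j+R_j}p\Big\},\qquad\theta_j=\frac1{\eta_j(1+\mu_j)}.
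\]
We need two lemmas. The first is Young's inequality with a remainder.

\begin{lemma}\label{young}
Let $p>1$, $b,s,t>0$ and $y=\log(bs/t)$. Then
\begin{equation}\label{y1}
s^{p-1}(t-s)=\Big(\frac b{p'}-1\Big)s^p+\chi(y)\frac{t^p}{pb^{p-1}},
\end{equation}
where $\chi(y)\le1$ for all $y$, and $\chi(y)\le\exp(-(p-1)y^2/2)$ for $y\ge0$. Moreover, for all $p\ge1$ and $s,t\ge0$,
\begin{equation}\label{y2}
R_js^{p-1}(t-s)\le(\delta_j-\eta_j)s^p+\eta_j\mu_jt^p .
\end{equation}
\end{lemma}
\textbf{Proof.} Substituting $s=t\,\mathrm e^y/b$ gives \eqref{y1} with
\[
\chi(y)=\mathrm e^{(p-1)y}\big(1-(p-1)(\mathrm e^y-1)\big)\le\exp\big(-(p-1)(\mathrm e^y-1-y)\big).
\]
Both estimates of $\chi$ follow. Inequality \eqref{y2} is clear if $R_j=0$ or $p=1$, and also if $p>1$ and $st=0$. Otherwise take $b=1/\xi_j(p)$. Either $b=p'$ and $\eta_j=\delta_j$, or $b=1/\gamma_j$ and $\eta_j=(\delta_j+R_j)/p$. In both cases $R_j(b/p'-1)=\delta_j-\eta_j$ and $R_j/(pb^{p-1})=\eta_j\mu_j$. \eop

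A matrix in $\mathcal M(\A)$ is in general not symmetric. The next lemma uses the symmetry that remains among the rows assigned to the same block.

\begin{lemma}\label{test}
Let $\A\in\mathcal A_n$, $M\in\mathcal M(\A)$, $z\in\mathbb R^n$ and $\sigma\ge0$. Put
\[
u_i=(|z_i|-\sigma)_+,\qquad f_i=(|(Mz)_i|-\delta_{\min}\sigma)_+ .
\]
There is a partition $N=N_0\cup\cdots\cup N_k$ with the following property. If $\phi,F,G:[0,\infty)\to[0,\infty)$, $\phi$ is nondecreasing, and
\begin{equation}\label{adm}
R_j\phi(s)(t-s)\le F(s)+G(t)\qquad(s,t\ge0),
\end{equation}
then
\begin{equation}\label{tested}
\sum_{i\in N_j}\big(\delta_ju_i\phi(u_i)-F(u_i)\big)-\sum_{l\notin N_j}G(u_l)\le\sum_{i\in N_j}\phi(u_i)f_i .
\end{equation}
\end{lemma}
\textbf{Proof.} Assign $i$ to a set $N_j$ for which $\operatorname{sign}(z_i)(A_jz)_i$ is smallest. Since $(Mz)_i$ is a convex combination of the numbers $(A_jz)_i$, this smallest value is at most $|(Mz)_i|$. Fix $j$, and let $c_{il}=|(A_j)_{il}|$ for $l\ne i$ and $c_{ii}=0$. We claim that
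\begin{equation}\label{sub}
\delta_ju_i+\sum_lc_{il}(u_i-u_l)\le f_i\qquad(i\in N_j).
\end{equation}
If $u_i=0$, the left side is nonpositive. If $u_i>0$, it is at most
\[
\delta_j|z_i|+\sum_lc_{il}(|z_i|-|z_l|)-\delta_j\sigma\le\operatorname{sign}(z_i)(A_jz)_i-\delta_j\sigma\le f_i .
\]

Multiply \eqref{sub} by $\phi(u_i)$ and sum over $i\in N_j$. By symmetry, the terms with $l\in N_j$ add up to
\[
\frac12\sum_{i,l\in N_j}c_{il}\big(\phi(u_i)-\phi(u_l)\big)(u_i-u_l)\ge0 .
\]
The terms with $l\notin N_j$ vanish if $R_j=0$. Otherwise, by \eqref{adm}, their sum is at least
\[
-\frac1{R_j}\sum_{i\in N_j,\ l\notin N_j}c_{il}\big(F(u_i)+G(u_l)\big)\ge-\sum_{i\in N_j}F(u_i)-\sum_{l\notin N_j}G(u_l),
\]
because the row and column sums of $(c_{il})$ are at most $R_j$. \eop

\begin{theorem}\label{general}
Let $1\le p<\infty$ and $S(p)<1$. Then every $\A\in\mathcal A_n$ satisfies
\[
\kappa_p(\A)\le\frac{\max_j\theta_j}{1-S(p)} .
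\]
\end{theorem}
\textbf{Proof.} Apply Lemma \ref{test} with $\sigma=0$ and $\phi(s)=s^{p-1}$, taking $F$ and $G$ from \eqref{y2}. After multiplication by $\theta_j$, \eqref{tested} reads
\begin{equation}\label{perclass}
\sum_{i\in N_j}u_i^p-\frac{\mu_j}{1+\mu_j}\sum_{i\in N}u_i^p\le\theta_j\sum_{i\in N_j}u_i^{p-1}f_i .
\end{equation}
Summing over $j$ and using H\"older's inequality, we get
\[
(1-S(p))\|z\|_p^p\le(\max_j\theta_j)\|z\|_p^{p-1}\|Mz\|_p
\]
for all $z$ and all $M\in\mathcal M(\A)$. \eop

\textbf{Remark 3.1} If at most one $R_j$ is positive, as for the standard LCP, then $S(p)<1$ for every $p$. Thus a threshold can appear only when two blocks are not diagonal.

\medskip
For equal parameters we can give a better constant. Define
\begin{equation}\label{h}
h_p=\sup_{b\ge k^{1/p}}\frac{k(b-1)}{b^p}=
\begin{cases}
k(p-1)^{p-1}/p^p,&k\le(p')^p,\\
k^{1/p}-1,&k\ge(p')^p .
\end{cases}
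\end{equation}
In particular $h_1=k$. For $p>1$ the supremum is attained at
\[
b_p=\max\{p',k^{1/p}\}.
\]

\begin{theorem}\label{equal}
Let $\delta_j=\delta$ and $R_j=R$ for all $j$, and let $1\le p<\infty$. If $\delta>Rh_p$, then every $\A\in\mathcal A_n$ satisfies
\begin{equation}\label{new}
\kappa_p(\A)\le\frac1{\delta-Rh_p}.
\end{equation}
\end{theorem}
\textbf{Proof.} For $p>1$ put
\begin{equation}\label{ab}
\alpha=R(b_p/p'-1)\ge0,\qquad\beta=R/(p\,b_p^{p-1}),
\end{equation}
and for $p=1$ put $\alpha=0$, $\beta=R$. In each case $\alpha+k\beta=Rh_p$. By Lemma \ref{young}, the functions $\phi(s)=s^{p-1}$, $F(s)=\alpha s^p$ and $G(t)=\beta t^p$ satisfy \eqref{adm}. Sum \eqref{tested} over $j$, with $\sigma=0$. Each index lies outside exactly $k$ of the sets $N_j$, so
\[
(\delta-\alpha-k\beta)\|z\|_p^p\le\|z\|_p^{p-1}\|Mz\|_p .
\]
This gives \eqref{new}. \eop

\textbf{Remark 3.2} Since $h_p\to0$ as $p\to\infty$, the limit of \eqref{new} is the bound $1/\delta$ given by \eqref{old2}. Also, $\delta-Rh_p$ has the same sign as $1-S(p)=(1-k\mu_0)/(1+\mu_0)$. This is clear for $p=1$ or $R=0$. Otherwise, changing variables in \eqref{S} and \eqref{h} gives
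\[
k\mu_0=\max_{0<a\le R}\frac{kR}a\Big(\frac a{\delta+a}\Big)^p,\qquad Rh_p=\max_{0<a\le R}a\Big(\Big(\frac{kR}a\Big)^{1/p}-1\Big),
\]
and for each $a$ the first expression compares with $1$ as the second compares with $\delta$.

\medskip
We now turn to the range in which Theorem \ref{general} does not apply. When $S(1)>1$, so that $p_*>1$, define the Hardy matrix $H\in\mathbb R^{n\times n}$ by
\[
(Hf)_i=i^{-1/p_*}\sum_{l=1}^il^{1/p_*-1}f_l .
\]

\begin{theorem}\label{rearr}
Let $S(1)>1$ and $\A\in\mathcal A_n$. Then $|z|\dn\lesssim H|Mz|\dn$ for all $z\in\mathbb R^n$ and $M\in\mathcal M(\A)$. In particular, for all $\mathbf q$ and $x$,
\begin{equation}\label{hardy}
|x-x^*|\dn\lesssim H\,|r(x)|\dn .
\end{equation}
\end{theorem}
\textbf{Proof.} Let $p=p_*$, let $u,f$ be as in Lemma \ref{test} with any $\sigma\ge0$, and put $Q=\sum_iu_i^{p-1}f_i$. Fix $\lambda>1$ such that $R_j(\lambda-1)\le\eta_j\mu_j/2$ for all $j$. For $\tau>0$ take
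\begin{gather*}
\phi(s)=s^{p-1}\mathbf 1_{s>\tau},\qquad F(s)=(\delta_j-\eta_j)s^p\mathbf 1_{s>\tau},\\
G(t)=\eta_j\mu_jt^p\big(\mathbf 1_{t>\tau}-\tfrac12\mathbf 1_{\tau<t\le\lambda\tau}\big).
\end{gather*}
Condition \eqref{adm} needs checking only for $\tau<s<t$. If $t>\lambda\tau$, it is \eqref{y2}. If $t\le\lambda\tau$, its left side is at most $R_j(\lambda-1)s^p\le G(t)$.

Multiply \eqref{tested} by $\theta_j$ and sum over $j$. As in \eqref{perclass}, the terms $u_i^p\mathbf 1_{u_i>\tau}$ receive the coefficient $1-S(p)=0$. An index $i\in N_j$ with $\tau<u_i\le\lambda\tau$ contributes in addition
\[
\frac{u_i^p}2\sum_{j'\ne j}\frac{\mu_{j'}}{1+\mu_{j'}}=\frac{u_i^p}{2(1+\mu_j)} .
\]
Hence $\#\{i:\tau<u_i\le\lambda\tau\}\lesssim\tau^{-p}Q$. Adding these estimates for $\tau,\lambda\tau,\lambda^2\tau,\ldots$ gives $\#\{i:u_i>\tau\}\lesssim\tau^{-p}Q$. With $U=\max_ii^{1/p}u_i\dn$, this and the rearrangement inequality imply
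\[
U^p\lesssim Q\le\sum_l(u_l\dn)^{p-1}f_l\dn\le U^{p-1}\sum_ll^{1/p-1}f_l\dn .
\]
Therefore
\begin{equation}\label{weak}
u_i\dn\lesssim i^{-1/p}\sum_{l=1}^nl^{1/p-1}f_l\dn\qquad(i\in N).
\end{equation}

Finally, let $g=|Mz|\dn$, fix $i$ and choose $\sigma=g_i/\delta_{\min}$. Then $f_l\dn\le g_l$ for all $l$, and $f_l\dn=0$ for $l\ge i$. Since $g_i\le(Hg)_i$, \eqref{weak} yields $|z|_i\dn\le\sigma+u_i\dn\lesssim(Hg)_i$. \eop

\section{Lower bounds}

In this section, we show that the bounds of Section 3 are sharp. The examples generalize Example 2.1. Vertices are replaced by clusters, so that the branching numbers need not be integers.

Let $J=\{j:R_j>0\}$ and assume $|J|\ge2$, which is automatic when $S(p)\ge1$. For $j\in J$, choose $\xi_j\in(0,\gamma_j]$ and put
\begin{equation}\label{am}
a_j=\frac{\delta_j\xi_j}{1-\xi_j}\le R_j,\qquad m_j=\frac{R_j}{a_j}\ge1 .
\end{equation}
A \emph{word} is a finite sequence of letters from $J$ in which adjacent letters differ. For a word $w$, let $|w|$ be its length, and let $\xi_w$, $m_w$, $\mu_w$ be the products of the $\xi_j$, $m_j$, $\mu_j$ over its letters. The notation $wj$ always means that $w$ does not end in $j$.

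Take disjoint sets $V_w$ with
\[
|V_\emptyset|=n_0,\qquad|V_{wj}|=\lfloor m_j|V_w|\rfloor .
\]
To choose $n_0$, let $c_0$ be the largest of the numbers $1/(m_j-1)$ with $m_j>1$, or $0$ if there are none. Then $|V_{wj}|-c_0\ge m_j(|V_w|-c_0)$. Given $0<\varepsilon<1$, we let $n_0$ be the least positive integer with $\varepsilon n_0\ge c_0$. By induction,
\begin{equation}\label{size}
(1-\varepsilon)n_0m_w\le|V_w|\le n_0m_w .
\end{equation}

For every word $wj$, join each vertex of $V_w$ to each vertex of $V_{wj}$ by an edge of colour $j$ and weight $a_j/|V_w|$. Number all vertices $1,2,\ldots$ in order of nonincreasing $\xi_w$, and keep the subgraph induced by $N$. Note that $V_w\subset N$ whenever $V_{wj}$ meets $N$. Let $L_j$ be the Laplacian of the edges of colour $j$, with $L_j=0$ for $j\notin J$, and define
\[
\B=(B_0,\ldots,B_k),\qquad B_j=\delta_jI+L_j .
\]
We write $d=\max_j(\delta_j+R_j)$, and $\bar x_w$ for the mean of a vector $x$ over $V_w$.

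\begin{lemma}\label{build}
We have $\B\in\mathcal A_n$. For $f\ge0$, the solution $x$ of $\min_jB_jx=f$ satisfies $x\ge f/d$ and
\begin{equation}\label{rec}
x_i\ge\frac{f_i}{\delta_j+a_j}+\xi_j\bar x_w\qquad(i\in V_{wj}\cap N).
\end{equation}
\end{lemma}
\textbf{Proof.} In colour $j$, a vertex of $V_{wj}$ has weighted degree $a_j\le R_j$. If $w$ does not end in $j$, a vertex of $V_w$ has weighted degree at most $a_jm_j=R_j$. Hence $\B\in\mathcal A_n$, and $x$ exists. Since $B_jx\ge f$ and $B_j^{-1}\ge0$, we have $x\ge0$. Both inequalities now follow from row $i$ of $B_jx\ge f$, because $a_j/(\delta_j+a_j)=\xi_j$. \eop

When $S(p)=1$, put $\nu(\emptyset)=1$ and $\nu(wj)=\mu_w\mu_j/(1+\mu_j)$. The equation $S(p)=1$ gives
\begin{equation}\label{flow}
\nu(w)=\sum_j\nu(wj)\qquad\mbox{for every word }w,
\end{equation}
the sum being over the letters that may follow $w$. This identity locates each cluster in the numbering.

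\begin{lemma}\label{rank}
Let $p=p_*>1$, $\xi_j=\xi_j(p)$ and $\varepsilon=1/2$. Then $i\asymp\xi_w^{-p}$ for all $i\in V_w$.
\end{lemma}
\textbf{Proof.} Let $\xi_-$ and $\xi_+$ be the smallest and the largest $\xi_j$, $j\in J$. For $0<\tau<1$, let $\Gamma_\tau$ be the set of words $vj$ with $\xi_{vj}\le\tau<\xi_v$. Applying \eqref{flow} to the finitely many words $v$ with $\xi_v>\tau$ gives $\sum_{v\in\Gamma_\tau}\nu(v)=1$. By \eqref{am}, $m_j\xi_j^p=\mu_j$, so $|V_v|\asymp\nu(v)\xi_v^{-p}$. Since $\xi_-\tau<\xi_v\le\tau$ on $\Gamma_\tau$, we get
\begin{equation}\label{cut}
\sum_{v\in\Gamma_\tau}|V_v|\asymp\tau^{-p}.
\end{equation}

Every nonempty word $v$ with $\xi_v\ge\xi_w$ belongs to $\Gamma_\tau$, where $\tau$ is the first of the numbers $\xi_w,\xi_w/\xi_+,\xi_w/\xi_+^2,\ldots$ that is at least $\xi_v$. Summing \eqref{cut} over those of these numbers that are less than $1$, and adding $n_0$, gives $i\lesssim\xi_w^{-p}$.

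If $\xi_w<\xi_-$, take $\tau=\xi_w/\xi_-$. All clusters indexed by $\Gamma_\tau$ precede $V_w$, so $i\gtrsim\xi_w^{-p}$ by \eqref{cut}. If $\xi_w\ge\xi_-$, this estimate is trivial. \eop

The next theorem reverses \eqref{hardy}, with a single block matrix for all nonnegative nonincreasing residuals.

\begin{theorem}\label{allnorms}
Let $S(1)>1$, let $\B$ have the parameters of Lemma \ref{rank}, and let $n>n_0$. For every $f_1\ge\cdots\ge f_n\ge0$, the solution of $\min_jB_jx=f$ satisfies $x\gtrsim Hf$. Consequently, in every symmetric gauge norm,
\[
K^0(n)\asymp K(n)\asymp\|H\|,
\]
with constants independent of $n$ and of the norm.
\end{theorem}
\textbf{Proof.} Let $p=p_*$. The vertex $n_0+1$ lies in $V_j$ for a one-letter word $j$, so Lemma \ref{build} gives $x_{n_0+1}\ge\xi_jx_1/n_0\gtrsim f_1$. For $i\in V_\emptyset$, row $i$ of $B_jx\ge0$ gives $dx_i\ge(a_j/n_0)x_{n_0+1}$. Thus $x_i\gtrsim f_1\gtrsim(Hf)_i$ on $V_\emptyset$.

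Now let $i\in V_w\cap N$ with $|w|=t\ge1$, and let $w_0=\emptyset,w_1,\ldots,w_t=w$ be the prefixes of $w$. Put $l_0=1$, $l_t=i$, and $l_s=\max V_{w_s}$ for $0<s<t$. We know that $\bar x_\emptyset\gtrsim f_{l_0}$, and averaging \eqref{rec} gives
\[
\frac{\bar x_{w_s}}{\xi_{w_s}}\ge\frac{f_{l_s}}{d\,\xi_{w_s}}+\frac{\bar x_{w_{s-1}}}{\xi_{w_{s-1}}}\qquad(0<s<t).
\]
Adding these inequalities and applying \eqref{rec} at $i$, we obtain
\[
x_i\gtrsim\sum_{s=0}^{t-1}\frac{\xi_w}{\xi_{w_s}}f_{l_s}.
\]
On the other hand, $f_l\le f_{l_s}$ for $l_s\le l\le l_{s+1}$, and $\sum_{l\le m}l^{1/p-1}\le pm^{1/p}$. By Lemma \ref{rank} and $\xi_{w_{s+1}}\asymp\xi_{w_s}$,
\[
(Hf)_i\le p\sum_{s=0}^{t-1}\Big(\frac{l_{s+1}}i\Big)^{1/p}f_{l_s}\lesssim\sum_{s=0}^{t-1}\frac{\xi_w}{\xi_{w_s}}f_{l_s}.
\]
This proves $x\gtrsim Hf$.

The rows of $H$ are nonnegative and nonincreasing, so $|Hg|\le H|g|\dn$ for all $g$. Hence $\|H\|$ is attained at a nonnegative nonincreasing vector, and $\kappa^0(\B)\gtrsim\|H\|$. Theorem \ref{rearr} gives $K(n)\lesssim\|H\|$. \eop

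\begin{theorem}\label{orders}
For all fixed $\delta_j>0$, $R_j\ge0$ and $1\le p<\infty$, both $K_p(n)$ and $K_p^0(n)$ have the orders stated in \eqref{main} as $n\to\infty$.
\end{theorem}
\textbf{Proof.} If $S(p)<1$, use Theorem \ref{general} and the example $A_j=\delta_jI$.

Next let $p_*>1$ and $p\le p_*$. By Theorem \ref{allnorms}, it suffices to estimate $\|H\|_p$. H\"older's inequality gives
\[
\|H\|_p\le\big\|(i^{-1/p_*})_{i\in N}\big\|_p\,\big\|(l^{1/p_*-1})_{l\in N}\big\|_{p'} .
\]
For $p<p_*$ the second factor is bounded. The first has order $n^{1/p-1/p_*}$, and it is also a lower bound for $\|H\|_p$, being the norm of the first column. For $p=p_*$ the product equals $\sum_{l\le n}1/l$. The vector $f_l=l^{-1/p}$ has $(Hf)_i\ge f_i\log i$, which gives $\|H\|_p\gtrsim\log n$.

It remains to treat $p=1$ with $S(1)=1$. Put $s=1+1/\log n$. By \eqref{mono}, $\mu_j(s)\le(\log n)^{-1/\log n}\mu_j(1)$, so $1-S(s)\gtrsim\log\log n/\log n$. Theorem \ref{general} for the exponent $s$, in which $\theta_j\le s/\delta_j$, yields
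\[
K_1(n)\le n^{1-1/s}K_s(n)\lesssim\log n/\log\log n .
\]
For the lower bound, take $\xi_j=1/T$ with a large integer $T$, and $\varepsilon=1/2$. Then $m_j=(T-1)\mu_j(1)$ and $n_0=1$. The clusters with $|w|\le T$ come first and contain at most $(cT)^T$ vertices, for a constant $c$. So they lie in $N$ for some $T\asymp\log n/\log\log n$. Let $f$ be the first coordinate vector. Lemma \ref{build} gives $x_i\ge\xi_w/d$ on $V_w$, and \eqref{flow} gives $\sum_{|w|=t}\mu_w\ge\sum_{|w|=t}\nu(w)=1$. Hence
\[
\kappa_1^0(\B)\ge\|x\|_1\ge\frac1{2d}\sum_{|w|\le T}m_w\xi_w=\frac1{2d}\sum_{t=0}^T\Big(1-\frac1T\Big)^t\sum_{|w|=t}\mu_w\gtrsim T ,
\]
as required. \eop

\textbf{Remark 4.1} For $p<p_*$ and $\mathbf q=0$, the extremal order is reached by a point that satisfies all but one of the $n$ complementarity conditions exactly. Also, $\delta_0=1$ and $R_0=0$ give $B_0=I$, so Theorems \ref{allnorms} and \ref{orders} cover the vertical LCP.

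\medskip
In the rest of this section $\delta_j=\delta$ and $R_j=R>0$ for all $j$, and we determine the constants.

\begin{lemma}\label{levels}
Fix $p\ge1$, $0<\varepsilon<1$ and $b>1$ with $b^p\ge k$, and put $a=kR/b^p$. For large $n$ there is an integer $T=\log n/(p\log b)+O(1)$ such that, for every nonzero nonnegative $g\in\mathbb R^T$,
\[
K_p^0(n)\ge(1-\varepsilon)\frac{\|y\|_p}{\|g\|_p},\qquad\mbox{where}\quad y_0=0,\quad y_t=\frac{g_t+ab\,y_{t-1}}{\delta+a}\quad(1\le t\le T).
\]
\end{lemma}
\textbf{Proof.} Since $a\le R$, we may take $\xi_j=a/(\delta+a)$. Then $a_j=a$ and $km_j=b^p$. Call the union of the $V_w$ with $|w|=t$ level $t$. For $t\ge1$ there are $(k+1)k^{t-1}$ such words. By \eqref{size}, the size of level $t$ is between $1-\varepsilon$ and $1$ times $n_0(1+1/k)b^{pt}$. Let $T$ be the last level contained in $N$; it has the stated size. Put $f=b^{-t}g_t$ on level $t$ for $1\le t\le T$, and $f=0$ elsewhere. By \eqref{rec} and induction, $x\ge b^{-t}y_t$ on level $t$. Now use $\kappa_p^0(\B)\ge\|x\|_p/\|f\|_p$. \eop

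\begin{theorem}\label{best}
Let $\delta_j=\delta$, $R_j=R>0$, $1\le p<\infty$ and $\delta>Rh_p$. Then
\[
\lim_{n\to\infty}K_p^0(n)=\lim_{n\to\infty}K_p(n)=\frac1{\delta-Rh_p}.
\]
\end{theorem}
\textbf{Proof.} For every $b$ allowed in Lemma \ref{levels}, we have $a(b-1)\le Rh_p<\delta$. With $g_t=1$, the sequence $y_t$ converges to $1/(\delta-a(b-1))$. Hence $\liminf K_p^0(n)\ge(1-\varepsilon)/(\delta-a(b-1))$. Let $\varepsilon\to0$ and take the supremum over $b$, using \eqref{h}. Theorem \ref{equal} gives the opposite inequality. \eop

At the threshold we use the following result of Schmidt \cite{Sc}, see also \cite{HS}: for $1<p<\infty$, the Volterra operator $g\mapsto\int_0^tg$ on $L^p(0,1)$ has norm
\[
v_p=\frac{p\sin(\pi/p)}{\pi(p-1)^{1/p}} .
\]

\begin{theorem}\label{critical}
Let $\delta_j=\delta$, $R_j=R$, $1<p<\infty$ and $\delta=Rh_p$, and put $b=b_p$. Then, as $n\to\infty$,
\[
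K_p^0(n)\sim K_p(n)\sim\frac{(b-1)\sin(\pi/p)}{\pi\delta\,(p-1)^{1/p}\,b\log b}\,\log n .
\]
\end{theorem}
\textbf{Proof.} With $a=kR/b^p$ we have $\delta=a(b-1)$, so the right side equals $v_p\log n/(p\,ab\log b)$.

For the lower bound, the recursion of Lemma \ref{levels} becomes $y_t=y_{t-1}+g_t/(ab)$. Take $g_t=g(t/T)$ with a nonzero continuous $g\ge0$. By Riemann sums,
\[
\frac{ab}T\,\frac{\|y\|_p}{\|(g_t)\|_p}\longrightarrow\frac{\|\int_0^{\,\cdot}g\|_{L^p}}{\|g\|_{L^p}} .
\]
The supremum of the limit over such $g$ is $v_p$. Letting $\varepsilon\to0$ gives the required lower bound for $K^0_p(n)$.

For the upper bound, we multiply the test function of Theorem \ref{equal} by a slowly increasing factor. Fix $\lambda,\varepsilon>0$ with
\[
\lambda(1+2\varepsilon)<I_p:=\int_0^\infty\frac{d\omega}{1+\omega^{p'}}=\frac\pi{p'\sin(\pi/p)} .
\]
For a sufficiently small positive initial value, the equation
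\[
\omega'=\lambda(1+\omega^{p'})
\]
has a solution on all of $[-1-2\varepsilon,0]$. Extend it continuously by constants to $\mathbb R$. Then $\omega$ is bounded and nondecreasing, and $\log\omega$ is Lipschitz with some constant $c$. Put
\[
\ell=(\log n)/p,\qquad\psi(s)=\omega(\ell^{-1}\log s),\qquad\phi(s)=s^{p-1}\psi(s),
\]
with $\psi(0)=\min\omega$. All error terms below are uniform in $\A$, $M$ and $z$.

Let $s,t>0$ and $y=\log(bs/t)$. If $y\le0$, then $\chi(y)\psi(s)\le\psi(t/b)$. If $y>0$, Lemma \ref{young} gives
\[
\chi(y)\psi(s)\le\psi(t/b)\exp\Big(\frac{cy}\ell-\frac{(p-1)y^2}2\Big)\le E\,\psi(t/b),\qquad E=\exp\frac{c^2}{2(p-1)\ell^2}.
\]
By \eqref{y1}, condition \eqref{adm} therefore holds with $F(s)=\alpha s^p\psi(s)$ and $G(t)=E\beta t^p\psi(t/b)$, where $\alpha,\beta$ are given by \eqref{ab}. It is trivial when $st=0$.

Apply Lemma \ref{test} with $\sigma=0$ and $\|z\|_p=1$, and sum over $j$. Put $X=\sum_iu_i^p\psi(u_i)^{p'}$. Since $\delta-\alpha=k\beta=ab/p$ and $E=1+O(\ell^{-2})$, H\"older's inequality gives
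\begin{equation}\label{ric}
\frac{ab}p\sum_iu_i^p\big(\psi(u_i)-\psi(u_i/b)\big)-O(\ell^{-2})\le X^{1/p'}\|Mz\|_p .
\end{equation}
Every term of the sum is nonnegative. If $u_i^p\ge n^{-1-\varepsilon}$, then $\ell^{-1}\log u_i\in[-1-\varepsilon,0]$, and for large $n$ Taylor's formula gives
\[
\psi(u_i)-\psi(u_i/b)=\frac{\lambda\log b}\ell\big(1+\psi(u_i)^{p'}\big)+O(\ell^{-2}).
\]
The remaining indices have $\sum u_i^p\le n^{-\varepsilon}$. So the left side of \eqref{ric} is at least
\[
(1-o(1))\,\frac{\lambda\,ab\log b}{\log n}\,(1+X).
\]
The weighted arithmetic--geometric mean inequality gives $1+X\ge p^{1/p}(p'X)^{1/p'}$. Consequently
\[
K_p(n)\le(1+o(1))\frac{\log n}{\lambda\,p^{1/p}(p')^{1/p'}\,ab\log b}.
\]
Here $\lambda$ can be taken arbitrarily close to $I_p$, and $I_p\,p^{1/p}(p')^{1/p'}=p/v_p$. \eop

\section{Numerical examples}

In this section, we evaluate the preceding formulas and compare them with the old bounds.

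\medskip
\textbf{Example 5.1} Consider the model case \eqref{model} in the $2$-norm. The extremal blocks belong to it, since $B_j=I-\gamma(I-L_j/\gamma)$. By Theorems \ref{equal}, \ref{orders} and \ref{best}, the best constant independent of $n$ and of the $P_j$ is
\[
\frac1{1-\gamma(1+k/4)}\quad(k\le4),\qquad\frac1{1-\gamma\sqrt k}\quad(k\ge4)
\]
when the denominator is positive, and there is no such constant otherwise. The following table lists the value of $\gamma$ below which each bound applies.
\begin{center}
\begin{tabular}{lccccc}
\hline
$k$&1&2&3&4&9\\
\hline
\eqref{old1}, zero diagonals, disjoint supports&0.500&0.333&0.250&0.200&0.100\\
\eqref{rt}&0.707&0.577&0.500&0.447&0.316\\
\eqref{new}, optimal&0.800&0.667&0.571&0.500&0.333\\
\hline
\end{tabular}
\end{center}
For $k=1$ and $\gamma=3/4$, the first two rows do not apply, and \eqref{old2} gives $4\sqrt n$. Theorem \ref{equal} gives $16$.

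\medskip
\textbf{Example 5.2} Let $k=1$, $\delta=1$ and $R=4$. Then $p_*=2$, and
\[
K_1(n)\asymp\sqrt n,\qquad K_2(n)\sim\frac{\log_4n}\pi,\qquad K_3(n)\to\frac{27}{11},\qquad K_4(n)\to\frac{64}{37}.
\]
The tree of Example 2.1 with $\delta=1$ gives a direct check of the coefficient $1/\pi$. Let $M$ take the root row from $A_0$, and every other row from the block containing the edge to the parent. If $z=2^{-t}y_t$ at depth $t$ and $y_0=0$, then
\[
\|z\|_2^2=\sum_{t=1}^Ty_t^2,\qquad\|Mz\|_2^2=4\sum_{t=1}^T(y_t-y_{t-1})^2 .
\]
The difference matrix of order $T$ has smallest singular value $2\sin(\pi/(4T+2))$. Hence
\[
\kappa_2(\A)\ge\frac1{4\sin(\pi/(4T+2))}\sim\frac T\pi\sim\frac{\log_4n}\pi .
\]

\medskip
\textbf{Example 5.3} Let $k=1$, with unequal parameters satisfying $R_j\ge\delta_j$. Then $\mu_j(2)=R_j/(4\delta_j)$, and $S(2)<1$ is equivalent to $\mu_0(2)\mu_1(2)<1$. So $\mathcal A_n$ has a dimension-free Euclidean error bound if and only if
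\[
R_0R_1<16\,\delta_0\delta_1 .
\]

\section{Conclusion}

In this paper, we have found the exact growth in $n$ of the worst-case $p$-norm error bound constant for the EVLCP with symmetric blocks satisfying \eqref{class}. The $\infty$-norm bound \eqref{old2} has a dimension-free analogue in the $p$-norm precisely when $S(p)<1$. When $S(1)>1$, the estimate \eqref{hardy} is optimal up to a constant factor in every symmetric gauge norm. For blocks with equal parameters, the constant in \eqref{new} and the coefficient of $\log n$ in Theorem \ref{critical} are exact.

For unequal parameters, and in the endpoint case $p=p_*=1$, we have determined the threshold and the order of growth but not the best constants. Finding these is a problem for further study.

\end{document}
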